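# Near-Optimal Localization from Connectivity Down to the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ wireless devices are scattered uniformly in the unit cube of $\mathbb R^d$, and that two devices within range $R$ detect each other with a probability that depends on their distance. Only the resulting graph is observed. Karbasi and Oh bounded the error of MDS-MAP in this model when the average degree exceeds a large multiple of $\log n$. At logarithmic degree their bound does not tend to zero, and at lower degree it does not apply. We give a polynomial-time algorithm that places every node of the giant component within $R(\log n)^{O(1)}$ of its true position, at every density above the percolation threshold. It uses no anchors and knows neither $R$ nor the detection probabilities. For a fixed detection profile and bounded or polylogarithmic degree, the error is $n^{-1/d}(\log n)^{O(1)}$, which is optimal up to the logarithmic factor. Below the threshold, no algorithm can localize a positive fraction of the nodes. We also show that MDS-MAP itself, after one rescaling, has error $\sqrt R(\log n)^{O(1)}$ above the threshold.

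## I. Introduction

Geographic routing and environmental monitoring require the nodes of a sensor network to know where they are. Cheap nodes have no satellite receivers and measure distances poorly, so the only reliable information is often the list of neighbours that each node has heard. Even this list is incomplete, because nodes within range may miss each other. We ask how sparse such a network can be before localization becomes impossible, and how accurately a sparse network can be localized.

Let $\lambda=nR^d$, and let $\alpha$ be the probability of detection at distance $R$. For $d\in\{2,3\}$, Karbasi and Oh [1] proved that the output $\hat X$ of MDS-MAP [2] satisfies, with high probability,
$$d_{\rm inv}(X,\hat X)\le \frac{R_{\rm MDS}}{R}+20R,\qquad R_{\rm MDS}=32\Big(\frac{12\log n}{\alpha(n-2)}\Big)^{1/d},\tag{1}$$
provided that $R>\alpha^{-1/d}R_{\rm MDS}$. Here $d_{\rm inv}$ is an average error that ignores rigid motions. The hypothesis requires $\alpha^2\lambda\gtrsim\log n$. In the regime $R=C(\log n/n)^{1/d}$ on which [1] concentrates, the right side of (1) tends to a positive constant.

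We improve both the hypothesis and the conclusion. For a fixed detection profile we need only that $\lambda$ exceed the constant $\lambda_c$ at which a giant component appears. If the profile varies with $n$, it suffices that $\alpha\lambda$ exceed a constant. Under either condition, an algorithm that we call Harmonic-MAP achieves
$$\|\hat x_i-x_i\|\le R(\log n)^{\kappa}\tag{2}$$
for every node $i$ of the giant component, up to a symmetry of the cube. The exponent $\kappa$ depends only on $d$. In the regime of [1], the constant error bound thus becomes $n^{-1/d}(\log n)^{O(1)}$. We also prove that $\lambda_c$ cannot be lowered, and that (2) is optimal up to logarithms whenever $\lambda$ is at most polylogarithmic.

Hop counts overestimate distances by an unknown factor, and they fluctuate along long paths. Harmonic-MAP therefore uses them only over short distances, to recognize the faces of the cube. It obtains each coordinate as the electrical potential between two opposite faces. The potential averages over all paths, and a reflection symmetry removes its bias.

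The results are asymptotic, and $\kappa$ is large. The improvement concerns sparse networks: for fixed $\alpha$, (2) is polynomially smaller than (1) when $R\le n^{-1/(2d)-\epsilon}$. We claim no better rate for larger $R$.

## II. Related work

The relation between hop counts and distances in connected geometric graphs was refined in [4] and used for estimation in [5], [6]. Dani, Díaz, Hayes and Moore [7] combined hop counts with counts of common neighbours, and also treated random edge deletions. Table I compares the bounds in the plane. Ours is polynomially smaller than that of [7] for $\lambda\le n^{3/7-\epsilon}$, and theirs is better above $n^{3/7}$. Huang, Jiradilok and Mossel [8] estimate distances on manifolds from much denser graphs.

*Table I. Localization error in the unit square.*

| Source | Hypothesis | Order of the error |
|---|---|---|
| [1] | $\alpha^2\lambda\gtrsim\log n$ | $(\log n/(\alpha\lambda))^{1/2}+R$ |
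| [6] | no failures, $n^{3/7}\ll\lambda\ll n$ | $R$ |
| [7] | $\lambda=n^{\Omega(1)}$ | $\lambda^{-2/3}+(\log n/n)^{1/2}$ |
| Theorem V.1 | $\lambda>\lambda_c$, or $\alpha\lambda\gtrsim1$ | $R(\log n)^\kappa$ |

At bounded degree, the closest results concern the model without detection failures. Yao, Chen and Guo [9] showed that hop counts in the supercritical cluster are asymptotically proportional to distances. Dubin, Gorski and Michelen [10] showed that the rescaled giant component approximates the underlying manifold at every supercritical degree. A vanishing error above $\lambda_c$ is thus essentially known in that model. Our contributions are the near-optimal rate and the treatment of detection failures.

Several ingredients are borrowed.

- Calibrating the length of a hop goes back to DV-hop [3]. Our analysis of hop counts uses a truncated metric in the spirit of Garet and Marchand [12], and exploits isotropy as Howard and Newman [11] do; see also [13].
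- Coordinates obtained by averaging over neighbours appear in Rao et al. [14], and landmarks are used for localization in [15]. Our test for the boundary adapts the strainers of Burago, Gromov and Perelman [20].
- The difference between harmonic and true coordinates is the *corrector* of homogenization theory [16]. Bounding it by concentration, Green's function estimates and elliptic regularity is the method of Gloria and Otto [17], following Naddaf and Spencer.

Sharp corrector bounds on infinite percolation clusters are due to Dario [18] for the lattice, and to Armstrong and Venkatraman [19] for the continuum. We need a bound for a different graph, valid up to the sides of the cube and uniform in $\alpha$, and we prove it directly.

Section III defines the model, Section IV describes the algorithms, and Section V states the results. The proofs are in Section VI, and the published tools they use are stated in the Appendix.

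## III. Model definition

Fix $d\ge2$ and let $0<R\le1$. The positions $x_1,\dots,x_n$ are independent and uniform in $[0,1]^d$, and $d_{ij}=\|x_i-x_j\|$. A *detection profile* is a non-increasing function $\varphi:[0,\infty)\to[0,1]$ that vanishes on $(1,\infty)$ and has $\alpha:=\varphi(1)>0$. Given the positions, each pair $ij$ is an edge of the observed graph $G$ independently with probability $\varphi(d_{ij}/R)$. The model of [1] is the case $\varphi(t)=\min(1,\alpha t^{-\beta})$ on $[0,1]$, with $0\le\beta<d$.

Consider the same rule, with range $1$, on a Poisson process of intensity $\lambda$ in $\mathbb R^d$. Let $\theta(\lambda)$ be the probability that a node added at the origin lies in an infinite component. The *percolation threshold* is
$$\lambda_c(\varphi)=\inf\{\lambda:\theta(\lambda)>0\}\in(0,\infty).$$
With $\lambda=nR^d$, our upper bounds hold under either of the following conditions.

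- **(C1)** The profile is fixed, and $\lambda\ge\lambda_0$ for a fixed $\lambda_0>\lambda_c(\varphi)$.
- **(C2)** The profile may depend on $n$, and $\alpha\lambda\ge K_d$, where $K_d$ is a large constant depending only on $d$.

We write $h_{ij}$ for the number of hops between $i$ and $j$, and $\mathcal G$ for the largest component of $G$. Let $X$ be the $|\mathcal G|\times d$ matrix of the positions of its nodes, and let $\Pi=I-\mathbf 1\mathbf 1^T/|\mathcal G|$. The error measure of [1], applied to $\mathcal G$, is
$$d_{\rm inv}(X,\hat X)=\frac1{|\mathcal G|}\big\|\Pi XX^T\Pi-\Pi\hat X\hat X^T\Pi\big\|_F .$$

Positive constants $c,C$ may change from line to line. They depend on $d$, and under (C1) also on $\varphi$ and $\lambda_0$. We always assume that $n$ is large in terms of the same quantities.

## IV. Algorithms

### A. Rescaled MDS-MAP

MDS-MAP converts each hop into the length $R$. We change only this factor, using the fact that the cube has diameter $\sqrt d$.

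> **Algorithm: Rescaled MDS-MAP.** Input: $d$ and $G$.
> 1. Compute $h_{ij}$ for $i,j\in\mathcal G$, and their maximum $h_{\max}$.
> 2. Put $\hat d_{ij}=\sqrt d\,h_{ij}/h_{\max}$ and $\hat D=(\hat d_{ij}^{\,2})$.
> 3. Return $\hat X$, where $\hat X\hat X^T$ is a positive semidefinite matrix of rank at most $d$ closest to $-\frac12\Pi\hat D\Pi$ in Frobenius norm.

### B. Harmonic-MAP

The algorithm uses the polylogarithmic parameters
$$\tau=\lceil\log n\rceil,\qquad H=\tau^{6d+4},\qquad \ell=H^{50}.$$
A node is *active* if its component has at least $H$ nodes.

> **Algorithm: Harmonic-MAP.** Input: $d$ and $G$.
> 1. Select landmarks among the active nodes and form the landmark graph $\Gamma$.
> 2. Find $2d$ electrodes, and pair each with the one disjoint from it.
> 3. For the $k$th pair, compute the function $f_k$ on $\Gamma$ that is $0$ on one electrode, $1$ on the other, and elsewhere equal to its average over neighbours.
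> 4. For each active node $i$, return $\hat x_i=(f_1(v),\dots,f_d(v))$, where $v$ is a landmark closest to $i$ in hops.

If a step cannot be carried out, all nodes are placed at the centre of the cube.

**Landmarks.** Two active nodes *conflict* if they are at most $\ell$ hops apart. We run $\tau^3$ rounds of Luby's independent set algorithm, in the form given in [21]. In each round, every undecided node draws a fresh uniform number. A node whose number is smaller than those of all undecided nodes in conflict with it becomes a landmark. It and all nodes in conflict with it are then decided. Two landmarks are adjacent in $\Gamma$ if they are at most $6\ell$ hops apart in $G$.

**Electrodes.** An active node $i$ *has an $m$-cross of radius $r$* if there are nodes $j_{\pm1},\dots,j_{\pm m}$ such that the hop counts among $i,j_{\pm1},\dots,j_{\pm m}$, divided by $\ell$, are within $\epsilon_dr$ of the corresponding distances among $0,\pm re_1,\dots,\pm re_m$. The constant $\epsilon_d$ is fixed in Section VI-D.

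Let $U$ consist of the active nodes that have a $(d-1)$-cross of radius $20d$ but no $d$-cross of radius $1$. Link two nodes of $U$ if they are at most $3\ell$ hops apart. Among the resulting connected classes, keep those containing a node with a $(d-1)$-cross of radius $(20d)^2$. The *electrode* of a kept class is the set of landmarks within $\ell^2$ hops of it.

The computation consists of breadth-first searches, a search over tuples of at most $2d+1$ nodes, and $d$ linear systems. It takes polynomial time.

## V. Main results

Throughout, $\kappa$ is a sufficiently large constant that depends only on $d$.

### A. Harmonic-MAP

**Theorem V.1.** *Assume (C1) or (C2). With probability at least $1-n^{-4}$, we have $|\mathcal G|\ge cn$, and there is a symmetry $g$ of the cube such that the output of Harmonic-MAP satisfies*
$$\max_{i\in\mathcal G}\|\hat x_i-g(x_i)\|\le R(\log n)^\kappa .$$

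The entries of the centred Gram matrices differ by at most $4\sqrt d$ times this maximum, so the same bound holds for $d_{\rm inv}$ after increasing $\kappa$. The hypothesis of (1) implies (C2), and it also implies that $G$ is connected with high probability [1]. Hence we have the following.

**Corollary V.2.** *Under the hypothesis of (1), with $R=C(\log n/n)^{1/d}$, Harmonic-MAP localizes all $n$ nodes with high probability. Both its maximum error and $d_{\rm inv}(X,\hat X)$ are at most $n^{-1/d}(\log n)^{O(1)}$.*

### B. MDS-MAP

**Theorem V.3.** *Assume (C1) or (C2). With probability at least $1-n^{-4}$, the output of Rescaled MDS-MAP satisfies*
$$d_{\rm inv}(X,\hat X)\le\sqrt R\,(\log n)^\kappa .$$

In a sparse network, the original MDS-MAP is therefore accurate up to a dilation.

### C. Limits of localization

Let $I_\varphi=\int_0^1\varphi(u)u^{d-2}\,du\le1$.

**Theorem V.4.** *Let $\hat d$ be any estimate of $d_{12}$ computed from $G$, $R$ and $\varphi$, possibly with randomization.*

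*(i) For every $t>0$,*
$$\mathbb P(|\hat d-d_{12}|\le t)\le Ct\,(1+\lambda I_\varphi/R).$$

*(ii) Suppose that $\varphi$ is fixed and $\limsup\lambda<\lambda_c(\varphi)$, or that $\lambda\int_{\mathbb R^d}\varphi(\|x\|)\,dx\le1/2$. Then $\mathbb P(|\hat d-d_{12}|\le t_n)\to0$ for every sequence $t_n\to0$.*

**Remark V.5.** Suppose that, with probability at least $1/2$, an algorithm places $\epsilon n$ nodes within $t/2$ of their positions, up to a rigid motion. If we run it after a random relabelling, then $\|\hat x_1-\hat x_2\|$ is within $t$ of $d_{12}$ with probability at least $\epsilon^2/3$.

Part (i) then forces $t\ge c\epsilon^2R/(1+\lambda I_\varphi)$. Thus Theorem V.1 is optimal up to logarithms whenever $\lambda$ is at most polylogarithmic. For the profiles of [1] with fixed $\beta<d-1$, it is enough that $\alpha\lambda$ be at most polylogarithmic.

Part (ii) shows that the threshold in (C1) is sharp. For the profiles of [1] with fixed $\beta$, it also shows that (C2) is sharp up to the constant. We make no claim at $\lambda=\lambda_c$.

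## VI. Proof of the Main Theorems

Except in Section VI-C, we dilate space by $L=1/R$. The nodes then lie in $Q=[0,L]^d$, and edges have length at most $1$. We write $x^1$ for the first coordinate of $x$. Both conditions give $\lambda\ge c$, so $L^d\le Cn$.

We also replace the nodes by a Poisson process of intensity $\lambda$ in $Q$, keeping the parameters $\tau,H,\ell$. This process has exactly $n$ points with probability at least $1/(3\sqrt n)$, and conditioning on that event restores the original model. It therefore suffices to obtain failure probability $O(n^{-5})$. We call a probability *negligible* if it is $O(e^{-c\tau^3})$. This property survives a union over polynomially many events.

For concentration arguments, we partition space into congruent cubic *tiles* of side between $1/2$ and $1$, listed in a fixed order. The variable $\omega_z$ of tile $z$ records its nodes and their random draws. It also contains an array of uniform variables that decide the edges inside $z$ and from $z$ to later tiles. The $\omega_z$ are independent, and changing $\omega_z$ affects only the nodes in $z$ and the edges at those nodes.

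### A. Proof of Theorem V.1

We use two lemmas on hop counts, proved in Sections VI-F and VI-G.

**Lemma VI.1 (Local connectivity).** *Outside an event of negligible probability, there are at least $cn$ active nodes, every point of $Q$ is within distance $H$ of an active node, and all active $i,j$ satisfy $h_{ij}\le H(1+d_{ij})$. In particular, the active nodes are exactly the nodes of $\mathcal G$.*

**Lemma VI.2 (Bound on the number of hops).** *There is a deterministic $\mu\in[1,H^3]$ such that, outside an event of negligible probability, all active $i,j$ satisfy*
$$|h_{ij}/\mu-d_{ij}|\le H^{21}\sqrt{1+d_{ij}} .$$

We may assume $L\ge\ell^3$. Otherwise the error bound is trivial for large $\kappa$, because the output lies in the unit cube. Put $\ell_0=\ell/\mu\ge H^{47}$. Lemma VI.2 gives
$$\Big|\frac{h_{ij}}{\ell}-\frac{d_{ij}}{\ell_0}\Big|\le H^{-2}\Big(1+\frac{d_{ij}}{\ell_0}\Big).\tag{3}$$

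Each round of the landmark selection at least halves the expected number of conflicts between undecided nodes [21]. So, except with negligible probability, every active node is decided and lies within $\ell$ hops of a landmark. By (3) and Lemma VI.1, the graph $\Gamma$ is then *regular*, by which we mean:

- distinct landmarks are at least $\ell_0/2$ apart;
- every point of the domain is within $2\ell_0$ of a landmark;
- landmarks within $5\ell_0$ of each other are adjacent, and adjacent landmarks are within $7\ell_0$ of each other.

The construction of $\Gamma$ is also local. Put $b=\tau^4\ell$. Whether a node is a landmark, and which landmarks are adjacent to it, is determined by the graph and the draws within $H+(2\tau^3+6)\ell\le b/4$ hops. It is therefore determined by the configuration within distance $b/4$.

**Lemma VI.3 (Electrodes).** *On the events above, step 2 finds exactly one electrode $E_F$ for each face $F$ of $Q$. It contains every landmark within distance $2b$ of $F$, and only landmarks within distance $2\ell^2$ of $F$. Two electrodes are disjoint exactly when their faces are opposite.*

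By symmetry, it suffices to analyse the potential $f$ that is $0$ at the face $x^1=0$ and $1$ at the face $x^1=L$. Glue these two faces to form a cylinder $Q^\circ$, and add edges across the seam according to $\varphi$. Run step 1 on the resulting graph, with the same draws, to obtain $\Gamma^\circ$. By locality, $\Gamma^\circ$ and $\Gamma$ agree at distance more than $b$ from the seam.

Cutting $Q^\circ$ at $x^1=L/2$ instead gives a second copy of the model in a cube. Every point of $Q^\circ$ is at distance at least $L/4$ from one of the two cuts. Hence $\Gamma^\circ$ is also regular, except with negligible probability.

A regular graph is connected, because the landmarks nearest to two points at distance at most $\ell_0$ are equal or adjacent. For adjacent $u,v$, let $\xi(u,v)$ be the first coordinate of the shortest displacement from $u$ to $v$. When $\Gamma^\circ$ is regular, define its *corrector* $\chi$ by
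$$\sum_{v\sim u}\big(\xi(u,v)+\chi(v)-\chi(u)\big)=0\quad\text{for all }u,\qquad\sum_u\chi(u)=0.\tag{4}$$
This system has a unique solution, since $\xi$ is antisymmetric. When $\Gamma^\circ$ is not regular, put $\chi=0$. Let $S=\max\chi-\min\chi$, so that $|\chi|\le S$.

**Lemma VI.4 (Corrector).** *There is $\kappa_0$, depending only on $d$, such that $\mathbb P(S>\tau^{\kappa_0})\le n^{-6}$.*

A landmark outside the two electrodes is more than $2b$ from the seam, so it has the same neighbours in $\Gamma$ and $\Gamma^\circ$. By (4), the function
$$v\mapsto Lf(v)-v^1-\chi(v)$$
is harmonic at every such landmark. At the electrode landmarks adjacent to these, its absolute value is at most $2\ell^2+S$. The maximum principle gives
$$|Lf(v)-v^1|\le2\ell^2+2S$$
outside the electrodes, and the same bound is immediate on them.

Every active node is within distance $\ell$ of the landmark whose coordinates it receives. We apply this argument to all $d$ coordinates and divide by $L$. The error is at most $R\sqrt d\,(3\ell^2+2\tau^{\kappa_0})$, which proves the theorem. The symmetry $g$ accounts for the order and orientation of the electrode pairs. ∎

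### B. Proof of Theorem V.3

We first show that
$$|\hat d_{ij}-d_{ij}/L|\le\sqrt R\,\tau^{O(1)}\qquad(i,j\in\mathcal G).\tag{5}$$
Both terms on the left lie in $[0,\sqrt d]$, so we may assume $L\ge\ell^3$. By Lemma VI.2, $h_{ij}/(\mu L)=d_{ij}/L+O(H^{21}\sqrt R)$. By Lemma VI.1, there are active nodes within $H$ of two opposite corners. Hence $h_{\max}/(\mu L)=\sqrt d+O(H^{21}\sqrt R)$, and (5) follows on taking the ratio.

Return to the unit cube, and let $D$ be the matrix of squared distances. The matrix $-\frac12\Pi D\Pi=\Pi XX^T\Pi$ is a competitor in step 3. The triangle inequality therefore gives
$$\|\hat X\hat X^T-\Pi XX^T\Pi\|_F\le\|\Pi(\hat D-D)\Pi\|_F\le|\mathcal G|\max_{i,j}|\hat D_{ij}-D_{ij}|.$$
Since $\Pi$ is an orthogonal projection, (5) completes the proof. ∎

### C. Proof of Theorem V.4

Here we work in the original model.

*(i)* Condition on $x_2,\dots,x_n$, the edges among them, and the randomness of the estimator. Then $\hat d$ is a function of the neighbour set $N$ of node $1$. With $p_j(x)=\varphi(\|x-x_j\|/R)$, the joint density of $(x_1,N)$ is
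$$q_N(x)=\mathbf 1_{[0,1]^d}(x)\prod_{j\in N}p_j(x)\prod_{j\notin N,\ j\ge2}(1-p_j(x)).$$
Write $\|\nabla q\|$ for the total variation of a function $q$ on $\mathbb R^d$. The coarea formula gives $\|\nabla p_j\|\le CR^{d-1}I_\varphi$. Apply the product rule to mollified factors and pass to the limit by lower semicontinuity. This gives
$$\sum_N\|\nabla q_N\|\le2d+2\sum_j\|\nabla p_j\|\le C(1+\lambda I_\varphi/R).$$

Fix $N$, and let $\psi(r)$ be the length of $[0,r]\cap[\hat d-t,\hat d+t]$. With $r=\|x-x_2\|$, the Lipschitz vector field $\psi(r)(x-x_2)/r$ has norm at most $2t$. Its divergence is $\psi'(r)+(d-1)\psi(r)/r$, which is at least $\mathbf 1\{|r-\hat d|\le t\}$ almost everywhere. Integration by parts gives
$$\int q_N\,\mathbf 1\{|r-\hat d|\le t\}\,dx\le2t\|\nabla q_N\|.$$
Summing over $N$ proves (i).

*(ii)* The component of node $1$ has more than $K$ nodes with probability at most $\epsilon_K+o(1)$, where $\epsilon_K\to0$ as $K\to\infty$. Under the first hypothesis, this follows by dilating and embedding the other nodes, with probability $1-o(1)$, in a Poisson process of subcritical intensity. Under the second, counting paths bounds the expected size of the component by $2$.

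Call the isomorphism class of the component of $j$, rooted at $j$, the *type* of $j$. There are finitely many types of size at most $K$, say $C_K$. Fix $\delta>0$. By exchangeability, outside an event of probability $\epsilon_K+C_K\delta+o(1)$, the component of node $1$ has at most $K$ nodes, does not contain node $2$, and has a type shared by at least $\delta n$ nodes.

In that case, for at least $\delta n-K$ nodes $j$, some automorphism of $G$ sends $1$ to $j$ and fixes $2$. Given $G$, each of these distances $d_{j2}$ has the same law as $d_{12}$.

Let $Y$ be the largest number of nodes in a spherical shell of width $2t_n$ centred at $x_2$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EY\le Ct_nn+C\sqrt n$. Averaging over $j$, we obtain
$$\mathbb P(|\hat d-d_{12}|\le t_n)\le\epsilon_K+C_K\delta+o(1)+\frac{\mathbb EY}{\delta n-K}.$$
Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. ∎

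### D. Proof of Lemma VI.3 (Electrodes)

Measure distances in units of $\ell_0$ until the last paragraph. By (3), bounded distances equal $h_{ij}/\ell+o(1)$, and every point of $Q$ is within $o(1)$ of an active node. For an active node at $x$, let $t_1\le t_2$ be its two smallest distances to faces of $Q$. For each fixed $r$ we claim that
$$\begin{aligned}t_1\ge r&\ \Longrightarrow\ \text{$d$-cross of radius }r\ \Longrightarrow\ t_1\ge r/(2d),\\ t_2\ge r&\ \Longrightarrow\ \text{$(d-1)$-cross of radius }r\ \Longrightarrow\ t_2\ge r/(2d).\end{aligned}\tag{6}$$

For the left implications, take active nodes near the points $x\pm re_k$. In the second line, omit the axis normal to the nearest face.

For the right implications, compactness lets us choose $\epsilon_d$ so small that the outer nodes of any $m$-cross lie within $r/(2d)$ of points $x\pm ru_1,\dots,x\pm ru_m$, with $u_1,\dots,u_m$ orthonormal. These nodes lie in $Q$. So the distance from $x$ to a face with unit normal $e$ is at least
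$$r\max_k|\langle u_k,e\rangle|-r/(2d).$$
If $m=d$, the maximum is at least $1/\sqrt d\ge1/d$.

If $m=d-1$, we may assume that the two nearest faces are perpendicular, since otherwise $t_2\ge L/(2\ell_0)$. Their normals $e,e'$ satisfy
$$\sum_{k<d}\big(\langle u_k,e\rangle^2+\langle u_k,e'\rangle^2\big)\ge1.$$
For one of them, the maximum is therefore at least $1/\sqrt{2d}\ge1/d$. This proves (6).

By (6), every node of $U$ has $t_1<1$ and $t_2\ge10$. Nodes of $U$ near different faces are thus at least $9$ apart and are not linked. So each class stays within distance $1$ of a single face.

Let $F'$ be the set of points of a face $F$ at distance at least $20d+1$ from all other faces. By (6), the active nodes within $o(1)$ of $F'$ belong to $U$. Since $F'$ is convex, they lie in one class $U_F$. This class is kept, because it contains a node near the centre of $F$.

Conversely, a node of $U$ with a $(d-1)$-cross of radius $(20d)^2$ has $t_2\ge200d$. It is within distance $1$ of some $F'$, and so belongs to $U_F$. The kept classes are therefore exactly the $U_F$.

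Return to the units of $Q$. The class $U_F$ lies within $\ell_0$ of $F$, so $E_F$ lies within $2\ell^2$ of $F$. Every point of $F$ is within $C\ell_0\le b$ of $U_F$. By Lemma VI.1, a landmark within $2b$ of $F$ is at most $H(1+3b)\le\ell^2$ hops from $U_F$, and so belongs to $E_F$. Electrodes of adjacent faces share a landmark near a common corner. Those of opposite faces are disjoint because $L\ge\ell^3$. ∎

### E. Proof of Lemma VI.4 (Corrector)

Put
$$M=\ell_0+\max_{u\sim v}|\chi(u)-\chi(v)|,$$
with $M=\ell_0$ if $\Gamma^\circ$ is not regular. We bound $M$ in terms of $S$ by elliptic regularity, and $S$ in terms of $M$ by concentration.

**Deterministic estimates.** Suppose that $\Gamma^\circ$ is regular. By packing, its degrees are bounded. By following a segment, we can join any two landmarks $u,v$ by a path of at most $1+\|u-v\|/\ell_0$ edges that stays within $2\ell_0$ of the segment.

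It follows that, with $N=\lceil L/\ell_0\rceil$, the graph $\Gamma^\circ$ is roughly isometric to $(\mathbb Z/N\mathbb Z)\times\{1,\dots,N\}^{d-1}$. Its periodic lift to $\mathbb R\times[0,L]^{d-1}$ is roughly isometric to $\mathbb Z\times\{1,\dots,N\}^{d-1}$. All constants here depend only on $d$.

On the lift, $v^1+\chi(v)$ is harmonic. Its oscillation on a graph ball of radius $\rho$ is at most $14\rho\ell_0+S$. Appendix D gives $\gamma>0$, depending only on $d$, such that
$$M\le C\rho\ell_0+C\rho^{-\gamma}S\qquad\text{for all }\rho\ge1.\tag{7}$$
This also holds, trivially, when $\Gamma^\circ$ is not regular.

Write $\Delta g(v)=\sum_{v'\sim v}(g(v)-g(v'))$. For landmarks $u,w$, let $\Phi$ solve $\Delta\Phi=\mathbf 1_u-\mathbf 1_w$ with $\Phi(w)=0$. Both $\max|\Phi|$ and the energy of $\Phi$ equal the effective resistance between $u$ and $w$. By Appendix D and summation by parts,
$$\sum_{\{v,v'\}\text{ edge}}(\Phi(v)-\Phi(v'))^2\le C\tau,\qquad g(u)-g(w)=\sum_v\Phi(v)\Delta g(v)\tag{8}$$
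for every function $g$. Since $|\Delta\chi|\le C\ell_0$ and there are at most $Cn$ landmarks, we obtain the crude bound $S\le n^2$.

**The corrector has mean zero.** Extend $\chi$ to $Q^\circ$ by giving each point the value at its nearest landmark. For a fixed point $x$, that landmark is almost surely unique.

Consider the reflection of $Q^\circ$ that reverses the first coordinate and fixes $x$. It preserves the law of $\Gamma^\circ$, because the landmark selection does not use positions. It also preserves regularity, and it changes the sign of $\xi$, hence of $\chi(x)$. Therefore $\mathbb E\chi(x)=0$.

**Sensitivity to one tile.** Fix $x,y\in Q^\circ$ and put $Z=\chi(x)-\chi(y)$. A superscript $z$ indicates that $\omega_z$ has been resampled, and $B(z,r)$ is the ball of radius $r$ about the centre of tile $z$. Outside an event of negligible probability, $\Gamma^\circ$ and all its resampled versions are regular. Assume that this is so.

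Let $u,w$ be the landmarks of $\Gamma^\circ$ nearest to $x,y$, and let $\Phi$ be as in (8). Let $g$ be the restriction of $\chi-\chi^z$ to the landmarks of $\Gamma^\circ$. By locality and (4), $\Delta g$ vanishes outside $B(z,2b)$. The extension of $\chi^z$ changes by at most $CM^z$ over a distance $7\ell_0$, so $|\Delta g|\le C(M+M^z)$ everywhere.

Since $\sum_v\Delta g(v)=0$, we may subtract a constant from $\Phi$ in (8). This gives
$$|g(u)-g(w)|\le Cb^d\,(M+M^z)\operatorname*{osc}_{B(z,2b)}\Phi .$$
By Cauchy–Schwarz along a path, the square of this oscillation is at most $Cb$ times the energy of $\Phi$ in $B(z,3b)$. Each edge lies in at most $Cb^d$ of these balls.

Finally, $Z-Z^z=g(u)-g(w)$ unless $x$ or $y$ lies in $B(z,2b)$. That happens for at most $Cb^d$ tiles, and the two sides then differ by at most $CM^z$. Summing over $z$ and using (8), we obtain
$$\sum_z(Z-Z^z)^2\le C\tau b^{3d+1}\max_z(M+M^z)^2.\tag{9}$$

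**Conclusion.** Let $\|\cdot\|_\tau$ be the $L^\tau$ norm of a random variable. The norm of a maximum of $Cn^2$ variables is at most a constant times the largest of their norms, since $(Cn^2)^{1/\tau}$ is bounded.

We apply the moment inequality of Appendix C to $Z$, which has mean zero. Each $M^z$ has the law of $M$, and $M\ge1$. The exceptional event contributes $o(1)$, because there the left side of (9) is at most $Cn^5$. Hence
$$\|Z\|_\tau\le C\tau b^{2d}\|M\|_\tau .$$

In a regular graph, every landmark is the nearest one to the centre of its own tile. So $S$ is the maximum of $Z$ over pairs of tile centres, and
$$\|S\|_\tau\le P\|M\|_\tau,\qquad P=C\tau b^{2d}.$$
Insert (7) with $\rho=(2CP)^{1/\gamma}$, where $C$ is the constant in (7). As $\|S\|_\tau$ is finite, we can absorb the last term and obtain $\|S\|_\tau\le2CP\rho\ell_0$. This is at most a power of $\tau$ whose exponent depends only on $d$. Markov's inequality gives
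$$\mathbb P(S>e^6\|S\|_\tau)\le e^{-6\tau}\le n^{-6}.\qquad∎$$

### F. Proof of Lemma VI.1 (Local Connectivity)

Divide $Q$ into cubic *cells* of side $a$, and call a cube made of $2^d$ cells a *block*.

When $\alpha\lambda\ge K_d$, we take $a$ between $1/(4\sqrt d)$ and $1/(2\sqrt d)$, so that blocks have diameter at most $1$. Consider a process of intensity $\lambda'\in\{\lambda/2,\lambda\}$, and put $N=\lambda'a^d$. Call a block *mixing* if each of its cells has between $N/2$ and $2N$ nodes, and any two disjoint sets of at least $N/8$ of its nodes are joined by an edge. For large $K_d$, a block fails to be mixing with probability at most
$$2^{d+1}e^{-N/8}+3^{2^{d+1}N}e^{-\alpha N^2/64}\le e^{-N/10}.\tag{10}$$

In a mixing block, the graph induced on each cell has a component with at least $N/8$ nodes. Otherwise its components could be grouped into two sets of at least that size with no edge between them. The graph induced on the whole block has only one component of that size.

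**Case 1: $\lambda\ge\tau^3$.** Here $\alpha\lambda\ge K_d$ under either condition. Take $\lambda'=\lambda$. By (10), all blocks are mixing except with negligible probability. The large components of the cells are then connected to one another. This gives at least $n/8$ active nodes, with some in every cell.

Condition on positions for which every cell has between $N/2$ and $2N$ nodes. Run a breadth-first search from a node $i$, and stop when $N/8$ nodes of some cell have been discovered. Until then, each processed node has at least $N/4$ undiscovered nodes in its own cell. It therefore discovers at least three new nodes with conditional probability at least $0.9$. By Chernoff's bound, except with negligible probability, the first $t$ processed nodes discover at least $2t$ nodes, for every $i$ and every $t\ge\tau^3$ reached before stopping.

If $i$ is active, its ball of $\tau^3$ hops has at least $\tau^3$ nodes. From that radius on, each further hop doubles the ball until the search stops. There are at most $2n$ nodes, so the ball of $2\tau^3$ hops contains $N/8$ nodes of some cell.

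By mixing, each additional hop extends this property to all adjacent cells. Also by mixing, two balls that each contain $N/8$ nodes of the same cell meet or are joined by an edge. Thus $h_{ij}\le C(\tau^3+d_{ij})\le H(1+d_{ij})$ for all active $i,j$.

**Case 2: $\lambda<\tau^3$.** Split the nodes into independent Poisson processes of *base* nodes, with intensity $\lambda'$, and *spare* nodes. Given a threshold $\nu$, call a cell *good* if the following hold:

- the base graph in the cell has a component with at least $\nu$ nodes;
- the base graph in each block containing the cell has only one such component.

In each good cell choose one such component, and call it the *core*. Cores of adjacent good cells are connected inside a block. Goodness is a $2$-dependent site percolation.

We choose the parameters so that each cell is good with probability at least $1-\eta$, with $\eta$ as in Appendix B.

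- If $\alpha\lambda\ge K_d$, take $\lambda'=\lambda/2$ and $\nu=N/8$, and use (10).
- Otherwise (C1) holds and $\lambda$ is bounded. Take $\lambda'=(\lambda_c+\lambda_0)/2$ and $\nu=\lambda'\theta(\lambda')a^d/2$, with $a\in[a_0,2a_0]$ for a large constant $a_0$, and use Appendix A.

In both situations,
$$c\le a\le C,\qquad\alpha(\lambda-\lambda')\ge c,\qquad\alpha\nu\ge c,\qquad\nu\ge c\lambda a^d.\tag{11}$$

Put $w=\tau^3$ and $s=\tau^6$. Call a cell *deep* if a path of good cells joins it to a cell at lattice sup-distance $w$. Apply Appendix B(ii) to every cube of cells of side greater than $2w$, including $Q$ itself. Except with negligible probability, we obtain three facts.

1. The cores of all deep cells lie in one component of $G$, which has at least $\nu(L/a)^d/2\ge cn$ nodes.
2. Every point of $Q$ is within distance $Cw\le s$ of the core of a deep cell.
3. The cores of two deep cells within sup-distance $7s$ are connected inside a cube of side $9s$.

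For the third fact, use a cube of cells containing the $w$-neighbourhoods of both cells. In addition, except with negligible probability, every cube of side $30s$ has fewer than $H$ nodes, since the expected number is at most $C\tau^{6d+3}$.

*Claim.* Except with negligible probability, every node $v$ whose component leaves $\Lambda=v+[-s,s]^d$ is connected, inside $v+[-2s,2s]^d$, to the core of a deep cell.

The claim implies the lemma. Indeed, it applies to every active node, since $\Lambda$ has fewer than $H$ nodes. By fact 3, two active nodes within distance $3s$ are then connected inside a cube of side $30s$, and hence by fewer than $H$ hops. By facts 1 and 2, we can chain such pairs along any segment, which gives $h_{ij}\le H(1+d_{ij})$.

*Proof of the claim.* By the Mecke formula, it suffices to bound the failure probability for a node $v$ added at a fixed position. Its component in $\Lambda$ comes within distance $1$ of one of the $2d$ sides of $\Lambda$. By symmetry, we treat the event that it reaches $x^1\ge v^1+s-1$. In particular, we may assume $v^1+s-1\le L$.

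Let $\mathcal F_t$ be generated by the nodes with $x^1\le t$, their labels as base or spare, and the edges among them. Put
$$D=(2w+10)a+2,\qquad t_j=v^1+jD,\qquad J=\lfloor(s-1)/D\rfloor\ge c\tau^3 .$$
For $0\le j<J$, let $u_j$ be the leftmost node of $\Lambda\cap\{x^1>t_j\}$ that is adjacent to the component of $v$ in $\Lambda\cap\{x^1\le t_j\}$. On the event under consideration, every $u_j$ exists and $u_j^1\le t_j+1$.

The coordinate $u_j^1$ is a stopping time for $(\mathcal F_t)$. Given the past, the nodes to its right and all edges at those nodes have their original law. Choose a cube of $(2w+1)^d$ cells containing a cell $z$ within distance $C$ of $u_j$, such that all blocks containing one of its cells lie in $\{u_j^1<x^1<t_{j+1}\}$. By Appendix B(i), with conditional probability at least $1/2$, a good path inside this cube shows that $z$ is deep.

If so, some ball of radius $1/4$ contains at least $c\nu$ nodes of the core of $z$. Choose a bounded number of disjoint cubes of side $c$ in $Q\cap\{u_j^1<x^1<t_{j+1}\}$ that lead from $u_j$ to those nodes in steps shorter than $1$. Starting from $u_j$, the current node has a spare neighbour in the next cube with probability at least $1-e^{-c\alpha(\lambda-\lambda')}$. The last spare node is adjacent to the core with probability at least $1-e^{-c\alpha\nu}$.

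By (11), attempt $j$ thus connects $v$ to a deep core with conditional probability at least $c$. Its outcome is $\mathcal F_{t_{j+1}}$-measurable. The probability that all $J$ attempts are made and fail is at most $(1-c)^J$, which is negligible. ∎

### G. Proof of the Bound on the Number of Hops

We now prove Lemma VI.2. Extend the Poisson graph from $Q$ to $\mathbb R^d$, and put
$$W=H^3,\qquad A=W^2,\qquad\sigma=d+2.$$
A *route* is a finite sequence of points of $\mathbb R^d$. Each step is either an edge of the graph, at cost $1$, or a *jump* of length at most $\sigma$, at cost $W$. Let $T(x,y)$ be the least cost of a route from $x$ to $y$. This is a metric, and
$$\|x-y\|\le T(x,y)\le W\lceil\|x-y\|/\sigma\rceil .$$
By isotropy, the least median of $T(x,y)$ is a function $m(r)$ of $r=\|x-y\|$. Moreover, $|m(r)-m(r')|\le W$ when $|r-r'|\le\sigma$.

**Concentration.** The endpoints of the edges of an optimal route occupy at most $2W(1+r)$ tiles. If one of these tiles is changed, we can repair the route at an extra cost of at most $W$. We simply jump from the start of its first edge with an endpoint in the tile to the end of the last such edge. Several tiles can be repaired in turn.

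Talagrand's inequality (Appendix C) gives
$$\mathbb P\big(|T(x,y)-m(r)|\ge A\sqrt{1+r}\big)\le4e^{-W/8}.$$
Take a union bound over integer points, and round other points to these. Except with negligible probability,
$$|T(x,y)-m(\|x-y\|)|\le CA\sqrt{1+\|x-y\|}\qquad\text{whenever }\|x\|,\|y\|\le n.\tag{12}$$

**The median is nearly linear.** We claim that
$$|m(r+r')-m(r)-m(r')|\le CA\sqrt{1+r+r'}\qquad(r+r'\le n/4).\tag{13}$$
Fix a configuration satisfying (12), and let $y=(r+r')e_1$. The upper bound on $m(r+r')$ follows from the triangle inequality through $re_1$.

For the lower bound, follow an optimal route from $0$ to $y$. Let $z$ be its first point with $\|z\|\ge r$. Then $\|z\|\le r+\sigma$, so $\|z-y\|\ge r'-\sigma$. Let $z'$ be its last point with $\|z'-y\|\ge r'-\sigma$. This point does not precede $z$, and $\|z'-y\|\le r'$. Applying (12) to $T(0,y)\ge T(0,z)+T(z',y)$ proves (13).

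Choose $J$ with $2^J\in(n/8,n/4]$, and put $\mu=m(2^J)/2^J\in[1,W]$. By (13),
$$\big|2^{-j}m(2^j)-2^{-j-1}m(2^{j+1})\big|\le CA2^{-j/2}\qquad(0\le j<J).$$
Summing gives $|m(2^j)-\mu2^j|\le CA2^{j/2}$. For general $r\le2^J$, use (13) to remove the binary digits of $\lfloor r\rfloor$, largest first. The errors form a geometric series, so $|m(r)-\mu r|\le CA\sqrt{1+r}$. On the event (12), we conclude that
$$\big|T(x,y)-\mu\|x-y\|\big|\le CA\sqrt{1+\|x-y\|}\qquad\text{whenever }\|x\|,\|y\|\le n/16.\tag{14}$$
Since $h_{ij}\ge T(x_i,x_j)$, this proves the lower bound on $h_{ij}$ in the lemma.

**Keeping a route inside the cube.** An optimal route between points $x,y\in Q$ has length at most $CWL=o(n)$, so (14) applies to all its points. Suppose that $\|x-y\|\le2t$ with $t\ge A^2$. Let $z$ lie on the route, and put $D=\|x-z\|+\|z-y\|$. By (14),
$$D-\|x-y\|\le CA\sqrt{1+D}.$$
It follows that $D\le Ct$. The ellipsoid with foci $x,y$ through $z$ then has semi-minor axis at most
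$$\delta(t):=C_1A^{1/2}t^{3/4}$$
for a constant $C_1$. So the route stays within $\delta(t)$ of the segment $[x,y]$.

Put $t_0=W^5$, so that $\delta(t)=o(t)$ uniformly for $t\ge t_0$. Let $i,j$ be active, and put $r=d_{ij}$. If $r<2t_0$, the required upper bound follows from Lemma VI.1.

Otherwise, mark the points of $[x_i,x_j]$ at distances $t=r/2,r/4,\dots$ from either end, stopping at the value in $[t_0,2t_0)$. Move each mark to the nearest point of $[\delta(t),L-\delta(t)]^d$, where $t$ is its parameter. This displaces it by at most $\sqrt d\,\delta(t)$.

Consecutive marks have parameters $t$ and $2t$, and were originally at distance $t$. After moving, they are at most $2t$ apart, and the segment between them is at least $\delta(t)$ from the boundary. The optimal route between them therefore stays in $Q$.

Let $e$ be the unit vector from $x_i$ towards $x_j$, and let $v,v'$ be the displacements of two consecutive marks, in that order. Their new distance is
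$$\|te+v'-v\|\le t+\langle e,v'-v\rangle+\frac{\|v'-v\|^2}{2t}\le t+\langle e,v'-v\rangle+CA\sqrt t .$$
The inner products telescope, so these distances sum to at most $r+Ct_0+CA\sqrt r$. Join $x_i$ and $x_j$ to the extreme marks by jumps along segments. By (14), we obtain a route inside $Q$ whose cost is at most
$$\mu\big(r+Ct_0+CA\sqrt r\big)+CWt_0\le\mu\big(r+W^7\sqrt{1+r}\big).\tag{15}$$

**Removing the jumps.** All edges of this route belong to $G$. Between two consecutive visits to active nodes, the route either traverses a single edge, or makes $k\ge1$ jumps separated by walks in components with fewer than $H$ nodes. In the second case, the two active nodes are at distance at most $k(\sigma+H)$. By Lemma VI.1, they are joined by a path of at most
$$H\big(1+k(\sigma+H)\big)\le kW$$
hops. Hence $h_{ij}$ is at most the cost in (15). Since $W^7=H^{21}$, the lemma follows. ∎

## VII. Conclusion

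The threshold for localization from connectivity is the percolation threshold, with or without detection failures. Above it, every node of the giant component can be located in polynomial time to within a polylogarithmic multiple of the radio range. In sparse networks this is optimal up to the logarithmic factor. We have not determined the correct power of the logarithm or the behaviour at the threshold itself. Our algorithm also relies on the flat faces of the cube, and it would be interesting to reach the same accuracy in an unknown domain.

## Appendix

### A. The giant component

Fix a profile $\varphi$ and an intensity $\lambda>\lambda_c(\varphi)$. Let $N_1\ge N_2$ be the sizes of the two largest components of the Poisson graph in a cube of side $a$. Then, as $a\to\infty$,
$$N_1/a^d\to\lambda\theta(\lambda),\qquad N_2/a^d\to0\qquad\text{in }L^1.$$
The first limit is [23, Theorem 5.1]; see also [22, Theorem 1.2] for $d=2$.

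The second follows from the first. Let $\theta_K$ be the probability that a node added at the origin of $\mathbb R^d$ has a component with at least $K$ nodes. The Mecke formula gives $\mathbb E(N_1+N_2)\le2K+\lambda a^d\theta_K$, and $\theta_K\downarrow\theta(\lambda)$.

### B. Dense site percolation

For each $d\ge2$ there are $\eta,c,C>0$ with the following property. Consider a site percolation on $\{1,\dots,m\}^d$ that is $2$-dependent, meaning that sets of sites at sup-distance greater than $2$ are independent. Suppose that each site is open with probability at least $1-\eta$, and let $1\le w<m/2$ be an integer.

(i) Each site is joined by an open path to a site at sup-distance $w$ with probability at least $1/2$.

(ii) With probability at least $1-Cm^de^{-cw}$, exactly one open cluster has sup-diameter at least $w$, and it contains at least half of the sites.

By [24], the process dominates independent percolation with parameter close to $1$. This gives (i) by percolation in a quadrant, and the existence and size of the cluster in (ii) by [25]. Uniqueness is the Peierls argument. By the boundary connectivity lemma of [25], two such clusters would be separated by a $*$-connected set of at least $cw$ closed sites. A $*$-connected closed set of size $k$ exists with probability at most $m^dC^k\eta^{k/5^d}$.

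### C. Concentration inequalities

Let $Z$ be a bounded function of finitely many independent variables $\omega_z$.

*Talagrand's inequality* [26]. Suppose that for every $\omega$ there is a set $I$ of at most $k$ indices such that
$$Z(\omega')\le Z(\omega)+W\,|\{z\in I:\omega'_z\ne\omega_z\}|\qquad\text{for all }\omega'.$$
Then every median $m$ of $Z$ satisfies $\mathbb P(|Z-m|\ge t)\le4\exp(-t^2/(4kW^2))$.

*Moment inequality* [27, Theorem 2, with Jensen's inequality]. If $Z^z$ is obtained by resampling $\omega_z$, then for $q\ge2$,
$$\|Z-\mathbb EZ\|_q\le4\sqrt q\,\Big\|\Big(\sum_z(Z-Z^z)^2\Big)^{1/2}\Big\|_q .$$

### D. Harmonic functions on graphs

A *$K$-rough isometry* is a map that distorts distances by at most a factor $K$ and an additive term $K$, and whose image is $K$-dense. Let $\Gamma$ be a connected graph with degrees at most $K$, and let $d,N\ge2$. The constants $C,\gamma>0$ below depend only on $d$ and $K$.

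Suppose that $\Gamma$ is $K$-roughly isometric to $\mathbb Z\times\{1,\dots,N\}^{d-1}$. Then every harmonic function $F$ on $\Gamma$ satisfies
$$|F(u)-F(v)|\le C\rho^{-\gamma}\operatorname*{osc}_{B_\Gamma(u,\rho)}F\qquad(u\sim v,\ \rho\ge1).$$
Indeed, these lattices satisfy volume doubling and the Poincaré inequality uniformly in $N$. The two properties pass to $\Gamma$ by [28] and imply the elliptic Harnack inequality by [29]. Iterating that inequality over dyadic radii gives the estimate.

Suppose instead that $\Gamma$ is $K$-roughly isometric to $(\mathbb Z/N\mathbb Z)\times\{1,\dots,N\}^{d-1}$. Then all effective resistances in $\Gamma$ are at most $C\log N$. This holds in the lattice, and a rough isometry transfers flows with at most a constant factor in their energy [30, Chapter 2].
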